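# DSA: Domain Generalization for Every Learner with Diversified Subsample Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles are used in domain generalization (DG) to compensate for model misspecification. This paper determines how far that compensation goes. For any learning algorithm, treated as a black box, we give a source-only procedure that trains it on subsamples and returns the average of two of the resulting models. The expected target risk of this average is at most that of the same algorithm *trained on labeled target data*, plus a constant times the Jensen-Shannon (JS) divergence between the domains. This holds for every bounded exp-concave loss and every target of bounded density ratio, and for all other targets after clipping. With four models, it holds for all targets at once. Consequently, for every hypothesis class, a shift of JS divergence $\varepsilon$ adds only $O(\varepsilon)$ to the in-distribution minimax regret, up to a constant factor in sample size and an exponentially small term. Selecting one model, or omitting the diversity term, can cost $\Omega(\sqrt\varepsilon)$, and the linear rate requires a mixable loss. With $N$ training examples, $e^{\Theta(N\varepsilon)}$ black-box runs are necessary and sufficient, up to polynomial factors. To compete with a fixed class, two runs suffice if diversity enters the training objective.

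## 1. Introduction

A diagnostic model is trained in one hospital and used in another. A perception system is trained in one season and deployed all year. In each case the practitioner would like to retrain on the deployment population, the *target domain*, but has data only from a *source domain*. Domain generalization (DG) asks how much this costs.

Misspecification makes the question hard. When no available classifier fits the data well, very different classifiers can have almost the same source risk, and a small shift can reverse their order. If the domains are at JS divergence $\varepsilon$, the wrong choice costs order $\sqrt\varepsilon$. Additional source data do not reveal which choice is right.

Chu et al. (2022) proposed diversified ensembles as the remedy. They introduced the pruned Jensen-Shannon (PJS) loss, whose square root is convex, and an objective that combines source risk, a diversity bonus and a PAC-Bayes penalty over dropout masks. Their bounds relate the target risk of an ensemble to the source risks of its own members. They leave open whether an ensemble can recover what training on the target would have achieved.

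We show that it can, up to $O(\varepsilon)$, with no assumption on the learning algorithm. Samples of size $N\gg1/\varepsilon$ from the two domains are easy to tell apart, so an arbitrary algorithm may behave in unrelated ways on them. We overcome this by applying dropout to the *training examples*. For each target there is a posterior over masks under which the retained source examples form an exact target sample. This posterior is unknown, but its KL divergence from uniform dropout is only $O(N\varepsilon)$. A diversified ensemble fitted on $N$ further source examples competes with it at cost $O(\varepsilon)$. The diversity bonus also leaves a quadratic margin, which absorbs the first-order effect of the shift.

Our contributions are as follows.

1. We give a black-box reduction under which source-trained ensembles match the target-trained learner up to $O(\varepsilon)$. It holds uniformly over targets, in expectation and with high probability (Thms. 3.5 and 3.6).
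2. We deduce that DG is no harder than in-distribution learning plus $O(\varepsilon)$ for every hypothesis class (Cor. 3.7).
3. We determine the number of black-box runs needed, and show that diversified training can save exponentially many of them (Sect. 4).
4. We prove that averaging, diversity and curvature of the loss are each needed, and that order $\varepsilon$ is optimal (Sect. 5).

## 2. Related Work

One line of work bounds the target risk by a source risk and a discrepancy (Ben-David et al., 2010), or minimizes the worst risk over a divergence ball (Duchi & Namkoong, 2021). Closer to our goal, Agarwal & Zhang (2022) minimize the worst *regret* over a given family of reweightings. Their bounds use covering numbers, and their benchmark is the smallest worst-case regret of a member of the class. For non-convex classes that benchmark can itself be of order $\sqrt\varepsilon$ (Prop. 5.1). Amortila et al. (2024) treat regression under covariate shift when the misspecification is uniformly small. Dwork et al. (2026) need no closeness between domains, and compete with the worst hypothesis consistent with the sources.

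A second line uses averaging for DG (Cha et al., 2021; Chu et al., 2022; Ramé et al., 2022). Cetinkaya et al. (2026) weight a fixed pool of models so that the risk under label shift exceeds a chosen aspiration level by at most a multiple of the KL divergence. These works do not compare the ensemble with an arbitrary target-trained learner.

Two ingredients of our argument are classical. First, if the source distribution is known, the risk minimizer over the convex hull of a class has target regret of order $D_{KL}$ for exp-concave losses. This goes back to Barron & Cover (1988) and follows from the central condition of van Erven et al. (2015). However, learning the hull can be much harder than learning the class. Second, in terms of the square-root loss, the objective of Chu et al. is an instance of $Q$-aggregation (Audibert, 2004; Dai et al., 2012; Lecué & Rigollet, 2014; Mourtada et al., 2023). Lemma A.2 adapts that analysis and keeps a quadratic remainder. Lemma A.4 is a variant of the star algorithm (Audibert, 2007).

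Among black-box reductions, the closest is that of Hopkins et al. (2024), who run a learner on all labelings or subsets of a sample and validate the outputs. They obtain equivalences up to polynomial factors in sample size. Our reduction loses a constant factor, because it pays for the KL divergence of one mask posterior instead of the number of subsets. Training on resamples is bagging (Breiman, 1996). Rejection sampling with *known* weights was used by Zadrozny et al. (2003), and the information in selection masks was studied by Steinke & Zakynthinou (2020). We also use sample compression (Littlestone & Warmuth, 1986) and soft covering (Wyner, 1975).

## 3. Theory

We first fix the setting, then state the reduction and its consequences. The proofs are in Appendix A.

**Problem Formulation.** The source $P$ and target $Q$ are distributions on $\mathbb Z=\mathbb X\times\mathbb Y$. A classifier $h$ maps $\mathbb X$ to a convex set $\mathbb A$ of predictions. The loss is $\ell:\mathbb A\times\mathbb Y\to[0,1]$. We write $Pg$ for $\int g\,dP$ and put

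$$g_h(x,y)=\sqrt{\ell(h(x),y)},\qquad R_P(h)=Pg_h^2 .$$

The $\rho$-ensemble is $h_\rho=\mathbb E_{h\sim\rho}h$. We abbreviate

$$\mathrm{JS}=\tfrac12D_{KL}\big(P\,\|\,\tfrac{P+Q}2\big)+\tfrac12D_{KL}\big(Q\,\|\,\tfrac{P+Q}2\big).$$

A *learner* $\mathcal A$ is any possibly randomized map from finite samples to classifiers. Fix $N\ge1$ and a keep rate $p\in(0,1)$, and let $K\sim\mathrm{Bin}(N,p)$. The *target-trained risk* is

$$L(Q)=\mathbb E\,R_Q(\mathcal A(W)),\qquad W\sim Q^K .$$

Our goal is to match $L(Q)$ using source data only. Logarithms are natural and all maps are assumed measurable. Expectations of suprema over $Q$ are outer expectations.

### 3.1. Root-Convex Losses and the Clipped Target

**Definition 3.1** (root-convex loss). The loss is *root-convex* if $g_{h_\rho}\le\mathbb E_{h\sim\rho}\,g_h$ pointwise for every finitely supported $\rho$.

The PJS loss is root-convex (Chu et al., 2022, Lemma A.10). So is the Brier loss $\frac12\|a-e_y\|^2$, which equals $(a-y)^2$ for binary labels.

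The condition is more general than these examples suggest. A loss is *$\beta$-mixable* (Vovk, 1998) if for every finitely supported $\rho$ on $\mathbb A$ there is a prediction $a_\rho$ with $e^{-\beta\ell(a_\rho,y)}\ge\mathbb E_\rho e^{-\beta\ell(a,y)}$ for all $y$. It is *$\beta$-exp-concave* if the plain average serves as $a_\rho$.

**Proposition 3.2** (mixable losses). *If $\ell$ is $\beta$-mixable and $c=1/(2\beta)$, then $(\ell+c)/(1+c)$ is root-convex when ensembles are formed with $a_\rho$.*

Thus the bounds below hold for all mixable losses with values in $[0,1]$, with the additive terms multiplied by $1+c$. For cross-entropy with predicted probabilities at least $e^{-B}$, rescaling gives the factor $B+\frac12$. We assume root-convexity unless stated otherwise.

A source subsample cannot imitate a region that the source almost never visits, so we clip such regions.

**Definition 3.3** (clipped target). Let $w$ be the $P$-density of the absolutely continuous part of $Q$, and let $\tau=1-P\min(w,1/p)$. The *clipped target* $Q^\circ$ has $P$-density

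$$w^\circ=\min(w,1/p)+\frac{\tau\,(1-w)_+}{P(1-w)_+},\qquad 0/0=0 .$$

Put $L^\circ(Q)=\mathbb E\,R_Q(\mathcal A(W^\circ))$, where $W^\circ\sim(Q^\circ)^K$.

If $Q\le P/p$, then $Q^\circ=Q$ and $L^\circ(Q)=L(Q)$. In general, $Q^\circ$ is within total variation $4\,\mathrm{JS}/(1-p)$ of $Q$ (Lemma A.3).

### 3.2. The Diversified Subsample Ensemble

**Definition 3.4** (diversified subsample averaging, DSA). Draw $N$ source examples. For each mask $s\in\{0,1\}^N$, let $h_s$ be the output of $\mathcal A$ on the examples with $s_i=1$. Let $\pi=\mathrm{Bernoulli}(p)^{\otimes N}$, and let $\hat P$ be the empirical measure of $m$ further source examples. Define

$$\hat\rho=\arg\min_\rho\Big\{\mathbb E_\rho R_{\hat P}(h_s)-\tfrac13\hat P\,\mathrm{Var}_\rho(g_{h_s})+\tfrac{20}mD_{KL}(\rho\|\pi)\Big\}.\tag{1}$$

Draw $s,s'$ independently from $\hat\rho$ and return $f_2=(h_s+h_{s'})/2$. Let $f_4$ be the uniform ensemble of the four models from two independent executions.

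The second term of (1) is the diversity measure of Chu et al. (2022), with coefficient $1/3$. The procedure knows neither $Q$ nor $\mathrm{JS}$. Set

$$\kappa=\frac{4(1+p)}{1-p},\qquad C=64+\frac{30\kappa N}{m}.$$

For $p\le1/2$ and $m=N$ we have $C\le424$.

**Theorem 3.5** (matching the target-trained learner). *Let $\mathcal A$ be any learner and $P$ any source.*

*(a) For every target $Q$,*

$$\mathbb E\,R_Q(f_2)\le L^\circ(Q)+C\cdot\mathrm{JS}.$$

*(b) Uniformly over all targets,*

$$\mathbb E\,\sup_Q\Big[R_Q(f_4)-L^\circ(Q)-(C+48)\,\mathrm{JS}\Big]\le0 .$$

The target-trained risk has coefficient one, and there is no complexity or stability term. In (b), the target may be chosen after the ensemble has been inspected. A logarithmic number of repetitions gives a high-probability version.

**Theorem 3.6** (uniform bound with high probability). *Let $p\le1/2$, and let $\mathrm{med}(Q)$ be the smallest median of $R_Q(\mathcal A(W^\circ))$. There is an absolute constant $C'$ with the following property. For every $\delta\in(0,1)$, some procedure uses at most $C'N\log(2/\delta)$ source examples and returns an ensemble $f$ of runs of $\mathcal A$ such that, for every $P$, with probability at least $1-\delta$,*

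$$R_Q(f)\le\mathrm{med}(Q)+C'\big(\mathrm{JS}+1/N\big)\quad\text{for all }Q .$$

For a hypothesis class $\mathbb H$, define the minimax regret under shift by

$$\mathfrak M_{\mathbb H}(n,\varepsilon)=\inf_f\,\sup_P\,\mathbb E\sup_{Q:\,\mathrm{JS}\le\varepsilon}\Big[R_Q(f)-\inf_{h\in\mathbb H}R_Q(h)\Big].$$

The infimum is over procedures with $n$ source examples. Thus $\mathfrak M_{\mathbb H}(n,0)$ is the usual agnostic minimax excess risk, and it is a lower bound on $\mathfrak M_{\mathbb H}(n,\varepsilon)$.

**Corollary 3.7** (every hypothesis class). *For all $\mathbb H$, $n$ and $\varepsilon$,*

$$\mathfrak M_{\mathbb H}(12n,\varepsilon)\le\mathfrak M_{\mathbb H}(n,0)+488\,\varepsilon+e^{-n/6}.$$

This needs no condition on density ratios, supports or labeling functions.

The 0-1 loss is not mixable, but the proof still gives a statement about accuracy. Let $\mathrm{err}_Q$ and $L^\circ_{01}$ denote $R_Q$ and $L^\circ$ for that loss.

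**Corollary 3.8** (accuracy and disagreement). *For $\gamma\in(0,1/4]$, choose $c\ge0$ with $(\sqrt{1+c}-\sqrt c)^2=4\gamma$. Run DSA with the loss $(\ell_{01}+c)/(1+c)$. The two selected classifiers $h,h'$ satisfy*

$$\mathbb E\Big[\frac{\mathrm{err}_Q(h)+\mathrm{err}_Q(h')}2-\gamma\,Q(h\ne h')\Big]\le L^\circ_{01}(Q)+\frac{C}{4\gamma}\,\mathrm{JS}.$$

For binary labels, the left side is the risk of abstaining at cost $\frac12-\gamma$ wherever $h$ and $h'$ disagree. Bousquet & Zhivotovskiy (2021) showed that such abstention improves rates in the sample size. Here it improves the dependence on the shift.

### 3.3. Connection with Existing DG Theory

(a) *Discrepancy.* Squaring the transfer bound of Chu et al. (2022, Thm. 3.5) gives

$$R_Q(h)\le R_P(h)+4\sqrt{2R_P(h)\,\mathrm{JS}}+8\,\mathrm{JS}.$$

Under misspecification the middle term dominates the cost of a small shift. It cannot be removed from the risk, since the target may be harder than the source. Thm. 3.5 removes it from the regret.

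(b) *Misspecification.* We do not assume that any single classifier is good on both domains. A cost of order $\varepsilon$ arises even for well-specified classes (Prop. 5.2). For ensembles, misspecification therefore does not change the order of the cost of shift.

(c) *Capacity.* Any distribution-free excess-risk guarantee for $\mathcal A$ transfers to the shifted problem. This includes guarantees for classes without uniform convergence.

## 4. Method

Definition 3.4 trains on all $2^N$ masks. Algorithm 1 samples $T$ of them.

> **Algorithm 1** DSA with $T$ training runs.
>
> **Input:** learner $\mathcal A$, $N+m$ source examples, keep rate $p$, budget $T$.
> 1. Draw masks $S_1,\dots,S_T$ independently from $\pi$.
> 2. Train $h_j$ on the part of the first $N$ examples kept by $S_j$.
> 3. On the other $m$ examples, solve the convex program (1) over $\{1,\dots,T\}$ with the uniform prior.
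> 4. Draw $j,j'$ independently from the solution.
>
> **Output:** $f=(h_j+h_{j'})/2$.

**Theorem 4.1** (sampled masks). *For every $\mathcal A$, $P$ and $Q$, Algorithm 1 satisfies*

$$\mathbb E\,R_Q(f)\le L^\circ(Q)+64\,\mathrm{JS}+\frac{30\log T}m+\frac12\sqrt{\frac{e^{\kappa N\cdot\mathrm{JS}}}T}.$$

### 4.1. Complexity Analysis

Take $p=1/2$ and $m=N$. With $T=\lceil N^2e^{12N\varepsilon}\rceil$ runs, the gap in Thm. 4.1 is $O(\varepsilon+\log(2N)/N)$ whenever $\mathrm{JS}\le\varepsilon$. The exponent is optimal up to a constant among all black-box procedures.

**Theorem 4.2** (exponentially many runs are necessary). *Take the binary Brier loss, $p=1/2$, $\varepsilon\in(0,1/2]$ and $t=\sqrt{\varepsilon/24}$. Consider a procedure that uses any fixed number of source examples and makes at most $T$ adaptive calls to $\mathcal A$ on arbitrary labeled datasets, where*

$$1\le T\le\tfrac t4\,e^{N\varepsilon/48}.$$

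*On a large enough finite input space, there are $\mathcal A$, $P$ and $Q\le2P$ with $\mathrm{JS}\le\varepsilon$ for which its output satisfies*

$$\mathbb E\,R_Q(f)\ge L(Q)+t/2 .$$

*The two domains have the same support and the same deterministic labels.*

The hard learner is essentially empirical risk minimization (ERM) over two classifiers. The situation changes if the training objective can be modified, as in negative correlation learning (Liu & Yao, 1999) or the method of Chu et al. (2022).

**Theorem 4.3** (two diversified runs). *Let $\mathbb H$ be any class. Suppose that $R_P(h_1)\le\inf_{\mathbb H}R_P+e_1$ and $\Phi(h_2)\le\inf_{\mathbb H}\Phi+e_2$, where*

$$\Phi(h)=R_P(h)-\tfrac12P(g_h-g_{h_1})^2 .$$

*Then $f=(2h_1+h_2)/3$ satisfies, for all $Q$,*

$$R_Q(f)\le\inf_{\mathbb H}R_Q+\frac{2e_1+e_2}3+64\,\mathrm{JS}.$$

On the instances of Thm. 4.2, the class has two members, so empirical minimization drives $e_1$ and $e_2$ to zero as the source sample grows. Two diversified runs then achieve a gap of $O(\varepsilon)$. Combining unmodified runs leaves a gap of order $\sqrt\varepsilon$ until their number is exponential.

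## 5. Ablation Studies

We remove each ingredient in turn and prove what is lost. This paper reports no experiments.

**Effects of averaging and of diversity.** Take the PJS or Brier loss. Let $b$ be the loss of a confident mistake, which is $\log2$ or $1$ respectively. Let $U_t$ put mass $\frac12+t$ on $(x_0,0)$ and mass $\frac12-t$ on $(x_1,1)$. Let $\mathcal A$ be ERM over the constant classifiers $\mathbb H=\{h_0,h_1\}$, and let $p=1/2$. For these domains, $L(Q)\to\min_{\mathbb H}R_Q$ as $N\to\infty$.

**Proposition 5.1.** *Let $0<\varepsilon\le1/9$. In both cases below, $\mathrm{JS}\le\varepsilon$ and $Q\le2P$.*

*(a) Let $P=U_0$ and $t=\sqrt{\varepsilon/2}$. Every procedure with a possibly random output in $\mathbb H$ has expected regret at least $b\sqrt{\varepsilon/2}$ for one of the targets $Q=U_{\pm t}$.*

*(b) Let $t=\sqrt\varepsilon/2$, $P=U_t$ and $Q=U_{-t}$. Delete the diversity term from (1) and use any positive KL coefficient, or use plain bagging $\hat\rho=\pi$. The expected regret of both $f_2$ and $h_{\hat\rho}$ tends to $b\sqrt\varepsilon$ as $N,m\to\infty$.*

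**Effects of the shift.** No method improves on order $\varepsilon$.

**Proposition 5.2.** *Take the binary Brier loss. If $\mathbb H$ contains $h,h'$ that agree at some $x_0$ and differ at some $x_1$, then for all $n$ and all $\varepsilon\le1/2$,*

$$\mathfrak M_{\mathbb H}(n,\varepsilon)\ge\tfrac\varepsilon4\big(h(x_1)-h'(x_1)\big)^2 .$$

**Effects of the loss.** Prop. 3.2 shows that mixability is sufficient for a cost linear in $\mathrm{JS}$. It is also necessary, even with one input and a known source.

**Proposition 5.3.** *Let $\mathbb X$ be a single point, $\mathbb Y$ finite, and $\mathbb A\subset\mathbb R^d$ compact and convex. Let $\ell$ be any loss that is continuous and convex in the prediction. Suppose there is $C_0>0$ such that every $P$ admits a prediction $a_P$ with*

$$R_Q(a_P)\le\min_aR_Q(a)+C_0\,\mathrm{JS}\quad\text{for all }Q .$$

*Then $\ell$ is $(2/C_0)$-mixable.*

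So the square-root convexity that Chu et al. designed into the PJS loss is exactly the right condition, up to an additive constant and the choice of pooling rule.

## 6. Conclusion and Future Works

A diversified average of source-trained models matches any target-trained learner up to a term linear in the JS divergence. Selecting a single model can cost the square root of that term. The guarantee is informative when the divergence is small, and we have not optimized the constants. Three questions remain. (a) Can the JS divergence be replaced by a learner-dependent discrepancy that stays small for domains with disjoint supports? (b) Which learners need only polynomially many runs? (c) Do two models suffice for the uniform bound in Thm. 3.5(b)?

## A. Proofs for Section 3

Let $\varphi,\psi$ be densities of $P,Q$ with respect to a common measure, and put $\Delta=\int(\varphi-\psi)^2/(\varphi+\psi)$. We use two standard facts:

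$$\Delta\le4\,\mathrm{JS},\qquad \mathrm{JS}=\min_M\tfrac12\big[D_{KL}(P\|M)+D_{KL}(Q\|M)\big].\tag{2}$$

The first (Topsøe, 2000) follows from $(1+r)\log(1+r)+(1-r)\log(1-r)\ge r^2$. The second gives $\mathrm{JS}\le\frac12D_{KL}(Q\|P)\le\frac12\chi^2(Q\|P)$, and likewise with $P,Q$ exchanged. If $\mathcal A$ is randomized, all runs within one execution share a seed drawn independently of the data.

**Proof of Proposition 3.2.** The function $G\mapsto e^{-\beta G^2}$ is convex for $G\ge\sqrt c$. With $G=\sqrt{\ell(a,y)+c}$, mixability and Jensen's inequality give

$$e^{-\beta(\ell(a_\rho,y)+c)}\ge\mathbb E_\rho e^{-\beta G^2}\ge e^{-\beta(\mathbb E_\rho G)^2}.$$

Hence $\sqrt{\ell(a_\rho,y)+c}\le\mathbb E_\rho G$. □

**Lemma A.1** (change of domain). *For $a,b:\mathbb Z\to[0,1]$ and $\alpha\in(0,1]$,*

$$Q(a^2-b^2)\le P(a^2-b^2)+\alpha P(a-b)^2+\tfrac8\alpha\,\mathrm{JS}.$$

*Proof.* Put $d=|a-b|$ and $r=|\varphi-\psi|$. Then $|a^2-b^2|\le d(2-d)$ and $\varphi+\psi\le2\varphi+r$. The AM-GM inequality gives

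$$2rd\le\frac2\alpha\frac{r^2}{\varphi+\psi}+\frac\alpha2d^2(\varphi+\psi)\le\frac2\alpha\frac{r^2}{\varphi+\psi}+\alpha\varphi d^2+rd^2 .$$

Subtract $rd^2$, integrate, and use (2). □

**Lemma A.2** (diversified aggregation under shift). *Let $(g_s)$ be a fixed finite family of functions $\mathbb Z\to[0,1]$, and let $\pi$ be a prior with full support. Let $\hat P$ be the empirical measure of $m$ independent draws from $P$. Let $\hat\rho$ minimize*

$$\mathbb E_\rho\hat Pg_s^2-\tfrac13\hat P\,\mathrm{Var}_\rho(g_s)+\tfrac{20}mD_{KL}(\rho\|\pi).$$

*There is a random variable $\xi$ with $\mathbb Ee^\xi\le1$ such that, for all posteriors $\nu$ and all $Q$,*

$$\mathbb E_{s,s'\sim\hat\rho}\,Q\Big(\frac{g_s+g_{s'}}2\Big)^2\le\mathbb E_\nu Qg_s^2+64\,\mathrm{JS}+\frac{30D_{KL}(\nu\|\pi)+10\xi}m.\tag{3}$$

*The left side is at least $Q(\mathbb E_{\hat\rho}g_s)^2$.*

*Proof.* For a triple $(s,s',s'')$, put $u=(g_s+g_{s'})/2$ and $v=g_{s''}$. Define

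$$\Theta=\tfrac23(u-v)(2u+v)=u^2-v^2+\tfrac13(u-v)^2,\qquad \Gamma=P(u^2-v^2)+\tfrac18P(u-v)^2 .$$

Write $\mathbb E_*$ for expectation over the triple under $\hat\rho\otimes\hat\rho\otimes\nu$.

*Step 1: optimality.* The objective equals

$$\tfrac23\mathbb E_\rho\hat Pg_s^2+\tfrac13\hat P(\mathbb E_\rho g_s)^2+\tfrac{20}mD_{KL}(\rho\|\pi).$$

It is strictly convex, and the entropy term forces its minimizer to have full support. With $\bar g=\mathbb E_{\hat\rho}g_s$, stationarity says that

$$\tfrac23\hat P(g_s^2+g_s\bar g)+\tfrac{20}m\log(\hat\rho_s/\pi_s)$$

does not depend on $s$. Its averages under $\hat\rho$ and $\nu$ are therefore equal. We have $\mathbb E_{\hat\rho}g_s^2+\bar g^2=2\mathbb E_*u^2$ and $\bar g\,\mathbb E_\nu g_s=\mathbb E_*uv$. Also $\mathbb E_\nu\log(\hat\rho_s/\pi_s)\le D_{KL}(\nu\|\pi)$. Since $\Theta=\frac23(2u^2-uv-v^2)$, it follows that

$$\mathbb E_*\hat P\Theta\le\tfrac{20}m\big[D_{KL}(\nu\|\pi)-D_{KL}(\hat\rho\|\pi)\big].\tag{4}$$

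*Step 2: concentration.* The two expressions for $\Theta$ show that $\Theta^2\le4(u-v)^2$ and $\Theta\ge-1$. For $x\le0.1$ we have $e^x\le1+x+0.52x^2$. So for each fixed triple,

$$Pe^{-\Theta/10}\le\exp\Big(-\tfrac1{10}\big[P\Theta-0.208\,P(u-v)^2\big]\Big)\le e^{-\Gamma/10},$$

because $\frac13-0.208\ge\frac18$. Hence

$$\xi=\log\mathbb E_{\pi^{\otimes3}}\exp\big(\tfrac m{10}(\Gamma-\hat P\Theta)\big)$$

satisfies $\mathbb Ee^\xi\le1$. The Donsker-Varadhan inequality gives

$$\mathbb E_*(\Gamma-\hat P\Theta)\le\tfrac{10}m\big[2D_{KL}(\hat\rho\|\pi)+D_{KL}(\nu\|\pi)+\xi\big].$$

Adding (4), we obtain $\mathbb E_*\Gamma\le(30D_{KL}(\nu\|\pi)+10\xi)/m$.

*Step 3: change of domain.* Lemma A.1 with $\alpha=1/8$ gives $Q(u^2-v^2)\le\Gamma+64\,\mathrm{JS}$. Taking $\mathbb E_*$ proves (3). The last assertion is Jensen's inequality. □

**Lemma A.3** (a mask posterior that produces target samples). *The measure $Q^\circ$ is a probability distribution, and $\mathrm{TV}(Q,Q^\circ)\le4\,\mathrm{JS}/(1-p)$. For $Z\sim P^N$, let*

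$$\nu_Z=\bigotimes_{i=1}^N\mathrm{Bernoulli}\big(p\,w^\circ(Z_i)\big).$$

*If $S\sim\nu_Z$, the retained subsample has the law of $W^\circ$. Moreover,*

$$\mathbb E\,D_{KL}(\nu_Z\|\pi)\le\kappa N\cdot\mathrm{JS},\qquad \mathbb E\,\mathbb E_{s\sim\pi}\Big(\frac{\nu_Z(s)}{\pi(s)}\Big)^2\le e^{\kappa N\cdot\mathrm{JS}}.$$

*Proof.* By construction $Pw^\circ=1$. Since $0\le\tau\le1-P\min(w,1)=P(1-w)_+$, the value $w^\circ$ lies between $w$ and $1$, and $w^\circ\le1/p$. Let $q_0$ be the mass of the singular part of $Q$. Then

$$\tau=q_0+P(w-1/p)_+,\qquad\Delta=q_0+P\frac{(w-1)^2}{w+1}.$$

Put $x=w-1$ and $r=1/p-1$. For $x\ge r$,

$$\frac{(x-r)(x+2)}{x^2}\le1+\frac{2(x-r)}{x^2}\le1+\frac1{2r}\le\frac1{1-p}.$$

Thus $\tau\le\Delta/(1-p)$. Both $Q$ and $Q^\circ$ dominate the measure $\min(w,1/p)P$, which has mass $1-\tau$. Hence $\mathrm{TV}(Q,Q^\circ)\le\tau$, and (2) gives the first claim.

The pairs $(Z_i,S_i)$ are i.i.d., with $\Pr(S_i=1,\,Z_i\in B)=p\,Q^\circ(B)$. So the number retained is $\mathrm{Bin}(N,p)$, and given $S$ the retained examples are i.i.d. from $Q^\circ$.

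The function $(w-1)^2/(w+1)$ is monotone on each side of $1$. Therefore $P(w^\circ-1)^2\le(1+1/p)\Delta$. For each coordinate,

$$\mathbb E\,\chi^2\big(\mathrm{Bernoulli}(pw^\circ(Z_i))\,\|\,\mathrm{Bernoulli}(p)\big)=\frac p{1-p}P(w^\circ-1)^2\le\kappa\,\mathrm{JS}.$$

The KL divergence is additive over coordinates and at most $\chi^2$ on each. The quantity $1+\chi^2$ is multiplicative, and the coordinates are independent. This gives both bounds. □

**Proof of Theorem 3.5.** (a) Let $u=(g_{h_s}+g_{h_{s'}})/2$ be the random function produced by one execution. Condition on $Z$ and the seed, and apply Lemma A.2 with $\nu=\nu_Z$. Jensen's inequality gives $\mathbb E\xi\le0$. Lemma A.3 gives $\mathbb E\,\mathbb E_{\nu_Z}R_Q(h_s)=L^\circ(Q)$ and bounds the expected KL term. Hence

$$\mathbb E\,Qu^2\le L^\circ(Q)+C\cdot\mathrm{JS}.\tag{5}$$

So far we have used only $0\le\ell\le1$. Root-convexity gives $R_Q(f_2)\le Qu^2$, which proves (a).

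(b) Let $\bar u(z)$ and $\sigma^2(z)$ be the mean and variance of $u(z)$. These are deterministic and do not depend on $Q$. The left side of (5) equals $Q\bar u^2+Q\sigma^2$. Let $v$ be the average of the two independent copies of $u$, and put

$$Y=P(v^2-\bar u^2)+\tfrac13P(v-\bar u)^2,\qquad\text{so that}\quad\mathbb EY=\tfrac23P\sigma^2 .$$

Apply Lemma A.1 with $\alpha=1/3$ to the pairs $(v,\bar u)$ and $(0,\sigma)$. This gives

$$Qv^2\le Q\bar u^2+Y+24\,\mathrm{JS},\qquad\tfrac23P\sigma^2\le Q\sigma^2+24\,\mathrm{JS}.$$

Therefore, for every outcome and every $Q$,

$$R_Q(f_4)\le Qv^2\le L^\circ(Q)+(C+48)\,\mathrm{JS}+(Y-\mathbb EY).$$

The last term has mean zero and does not depend on $Q$. □

**Lemma A.4** (two-step averaging). *Suppose that $g,g_1,g_2:\mathbb Z\to[0,1]$ satisfy*

$$Pg_1^2\le Pg^2+e_1,\qquad Pg_2^2-\tfrac12P(g_2-g_1)^2\le Pg^2-\tfrac12P(g-g_1)^2+e_2 .$$

*Then $F=(2g_1+g_2)/3$ satisfies*

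$$PF^2+\tfrac18P(F-g)^2\le Pg^2+\tfrac13(2e_1+e_2).$$

*Proof.* Let $d=\|g_2-g_1\|$ and $r=\|g-g_1\|$, with norms in $L^2(P)$. Then

$$PF^2=\tfrac23Pg_1^2+\tfrac13Pg_2^2-\tfrac29d^2\le Pg^2+\frac{2e_1+e_2}3-\frac{r^2}6-\frac{d^2}{18}.$$

The triangle and Cauchy-Schwarz inequalities give $\|F-g\|^2\le(r+d/3)^2\le8(r^2/6+d^2/18)$. □

**Proof of Theorem 3.6.** Take $m=N$, and note that $\kappa\le12$. Let $\mu$ be the law of the random function $G=\mathbb E_{\hat\rho}\,g_{h_s}$ from one execution of DSA.

*Step 1: a fixed target.* Let $\mathcal G$ be the set of masks with $R_Q(h_s)\le\mathrm{med}(Q)$. Lemma A.3 gives $\mathbb E\,\nu_Z(\mathcal G)\ge1/2$, so $\nu_Z(\mathcal G)\ge1/4$ with probability at least $1/3$. By Markov's inequality, each of the bounds

$$D_{KL}(\nu_Z\|\pi)\le144N\cdot\mathrm{JS},\qquad\xi\le\log12$$

fails with probability at most $1/12$. All three events therefore hold with probability at least $1/6$.

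On that intersection, let $\nu=\nu_Z(\cdot\mid\mathcal G)$. Splitting the KL divergence over $\mathcal G$ and its complement gives

$$\nu_Z(\mathcal G)\,D_{KL}(\nu\|\pi)\le D_{KL}(\nu_Z\|\pi)+\log2 .$$

Lemma A.2 now gives, for an absolute constant $C_1$ and every $Q$,

$$\mu\{G:QG^2\le B(Q)\}\ge\tfrac16,\qquad B(Q)=\mathrm{med}(Q)+C_1(\mathrm{JS}+1/N).\tag{6}$$

*Step 2: one candidate serves all targets.* Say that $F$ *dominates* $G$ if $PF^2+\frac18P(F-G)^2\le PG^2$. By Lemma A.1, this implies $QF^2\le QG^2+64\,\mathrm{JS}$ for all $Q$.

Obtain $G_1,\dots,G_k$ from independent executions, and let $F_{ij}=(2G_i+G_j)/3$. Choose $i$ to minimize $PG_i^2$, and then $j$ to minimize $PG_j^2-\frac12P(G_j-G_i)^2$. By Lemma A.4, this $F_{ij}$ dominates all of $G_1,\dots,G_k$.

Now fix any pair $(i,j)$ and condition on $G_i,G_j$. Suppose the set dominated by $F_{ij}$ has $\mu$-measure at most $5/6$. Then it contains all the other draws with probability at most $(5/6)^{k-2}$. Choose $k=O(\log(2/\delta))$ with $k\ge\log(2/\delta)$ and $k^2(5/6)^{k-2}\le\delta/2$. By a union bound, with probability at least $1-\delta/2$ some $F_{ij}$ dominates a set of measure greater than $5/6$. That set meets the set in (6) for every $Q$. So this one function satisfies

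$$QF_{ij}^2\le B(Q)+64\,\mathrm{JS}\quad\text{for all }Q .$$

*Step 3: aggregation.* The procedure does not need to identify this pair. It applies the aggregation of Lemma A.2 to all $k^2$ functions $F_{ij}$, with the uniform prior and $kN$ fresh examples. Let $\bar F$ be the resulting posterior mean. With probability at least $1-\delta/2$, the new $\xi$ is at most $\log(2/\delta)$. Taking $\nu$ to be the point mass at the pair from Step 2 gives

$$Q\bar F^2\le B(Q)+128\,\mathrm{JS}+\frac{60\log k+10\log(2/\delta)}{kN}\quad\text{for all }Q .$$

The last term is at most $70/N$. The function $\bar F$ is a convex combination of functions $g_h$, where each $h$ is a run of $\mathcal A$. The ensemble $f$ with the same weights has $R_Q(f)\le Q\bar F^2$. The procedure uses $3kN$ examples. □

**Proof of Corollary 3.7.** Take a learner that has expected excess risk at most $r$ from $n$ examples of any distribution. Let $\mathcal A$ apply it to the first $n$ examples, and return a fixed classifier if there are fewer. Set $p=1/2$ and $N=m=3n$, so that $f_4$ uses $12n$ examples.

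Hoeffding's inequality gives $\Pr(K<n)\le e^{-n/6}$. Hence

$$\mathbb E\,R_{Q^\circ}(\mathcal A(W^\circ))\le\inf_{\mathbb H}R_{Q^\circ}+r+e^{-n/6}.$$

By Lemma A.3, risks under $Q$ and $Q^\circ$ differ by at most $8\,\mathrm{JS}$. So $L^\circ(Q)\le\inf_{\mathbb H}R_Q+r+e^{-n/6}+16\,\mathrm{JS}$. Apply Thm. 3.5(b), note that $424+48+16=488$, and let $r\downarrow\mathfrak M_{\mathbb H}(n,0)$. □

**Proof of Corollary 3.8.** Let $l,l'\in\{0,1\}$ be the 0-1 losses of $h,h'$ at a point. For the rescaled loss,

$$(1+c)u^2-c=\frac{l+l'}2-\gamma\,\mathbb 1\{l\ne l'\}\ge\frac{l+l'}2-\gamma\,\mathbb 1\{h\ne h'\}.$$

Apply (5), which holds for every loss in $[0,1]$. Finally, $4\gamma=(\sqrt{1+c}+\sqrt c)^{-2}$ implies $1+c\le1/(4\gamma)$. □

## B. Proofs for Section 4

**Proof of Theorem 4.1.** Consider a modified experiment. Draw $J$ uniformly from $\{1,\dots,T\}$, draw $S_J$ from $\nu_Z$, and draw the other masks from $\pi$. The held-out examples are still independent of the models. Lemma A.2 with the point mass at $J$, together with Lemma A.3, bounds the expected target risk in this experiment by

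$$L^\circ(Q)+64\,\mathrm{JS}+\frac{30\log T}m .$$

The modified law of $(Z,S_1,\dots,S_T)$ has density

$$\Lambda=\frac1T\sum_{j=1}^T\frac{\nu_Z(S_j)}{\pi(S_j)}$$

with respect to the true law. Under the true law and given $Z$, the summands are independent with mean one. Lemma A.3 therefore gives $\mathbb E(\Lambda-1)^2\le e^{\kappa N\cdot\mathrm{JS}}/T$. The total variation distance between the experiments is $\frac12\mathbb E|\Lambda-1|\le\frac12\sqrt{e^{\kappa N\cdot\mathrm{JS}}/T}$. Risks lie in $[0,1]$, so the expected risks differ by at most this amount. □

**Proof of Theorem 4.2.** We construct a random instance on $\mathbb X=\{1,\dots,D\}$. All $o(1)$ terms refer to $D\to\infty$. Put $q=e^{-Nt^2/2}=e^{-N\varepsilon/48}$. The hypotheses give $t<0.15$ and $q\le Tq\le t/4\le1/24$.

*The domains.* Let the labels $y(x)$ be independent fair bits. Independently, let the $e(x)$ be i.i.d. $\mathrm{Bernoulli}(\frac14+t)$. Define $h^*(x)=y(x)\oplus e(x)$, and let $P$ be uniform on the points $(x,y(x))$.

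Let $\theta$ be the average of the $e(x)$. The event $\mathcal E=\{\frac14\le\theta\le\frac14+2t\}$ has probability $1-o(1)$. On $\mathcal E$, let $Q$ spread mass $\frac14-t$ uniformly over the points with $e(x)=1$, and mass $\frac34+t$ uniformly over the others. Off $\mathcal E$, let $Q=P$. On $\mathcal E$ we have $R_Q(h^*)=\frac14-t$, and

$$\frac{dQ}{dP}\le\frac{3/4+t}{3/4-2t}\le2,\qquad\mathrm{JS}\le\frac12\chi^2(Q\|P)=\frac{(\theta-\frac14+t)^2}{2\theta(1-\theta)}\le24t^2=\varepsilon .$$

*The learner.* The learner $\mathcal A$ keeps the first occurrence of each input. It returns $h^*$ if at least $N/4$ examples remain and the empirical risk of $h^*$ on them is below $1/4$. Otherwise it returns the constant $1/2$, whose loss is always $1/4$.

*Training on the target.* Fix an instance in $\mathcal E$. The sampled inputs are distinct with probability $1-o(1)$. By Hoeffding's inequality, $\Pr(K<N/4)\le e^{-N/8}\le q$. Given $K\ge N/4$, the empirical risk of $h^*$ reaches $1/4$ with probability at most $q$. Hence

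$$L(Q)\le\tfrac14-(1-2q)\,t+o(1)\le\tfrac14-\tfrac{11}{12}t+o(1).$$

*Training on the source.* Simulate the procedure with every call answered by the constant $1/2$, and let $f_0$ be its output. The simulated queries and $f_0$ depend only on the source sample and the procedure's randomness. Jointly with $y$, they are independent of $e$.

Condition on $y$ and the simulation. The losses of $h^*$ on the distinct inputs of a query are then independent Bernoulli variables. Their mean is $\frac14+t$ for a true label, and $\frac34-t\ge\frac14+t$ for a false one. By Hoeffding's inequality, $\mathcal A$ would return $h^*$ on that query with probability at most $q$. So the real execution differs from the simulation with probability at most $Tq\le t/4$.

At an input outside the source sample, $y(x)$ is a fair bit independent of $f_0$ and $e$. The expected loss of $f_0$ there is at least $1/4$. The input marginal of $Q$ depends only on $e$, and it gives the sampled inputs mass $o(1)$. Averaged over the random instance,

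$$\mathbb E\,R_Q(f)\ge\tfrac14-\tfrac t4-o(1).$$

The average gap over instances in $\mathcal E$ is thus at least $2t/3-o(1)$. For large $D$, some instance in $\mathcal E$ has gap at least $t/2$. □

**Proof of Theorem 4.3.** Fix $h\in\mathbb H$, and apply Lemma A.4 to $g_h,g_{h_1},g_{h_2}$. Root-convexity and Lemma A.1 with $\alpha=1/8$ give

$$R_Q(f)\le QF^2\le R_Q(h)+\tfrac13(2e_1+e_2)+64\,\mathrm{JS}.$$

Take the infimum over $h$. □

## C. Proofs for Section 5

**Proof of Proposition 5.1.** Under $U_t$, the risks of $h_0$ and $h_1$ are $b(\frac12-t)$ and $b(\frac12+t)$.

(a) We have $\mathrm{JS}\le\frac12\chi^2(Q\|P)=2t^2=\varepsilon$, and the density ratio is at most $1+2t\le2$. Averaged over the two targets, either classifier has risk $b/2$. The best risk on each target is $b(\frac12-t)$. The law of the output does not depend on the target, so the average regret is $bt$.

(b) Taking $M=U_0$ in (2) gives $\mathrm{JS}\le4t^2=\varepsilon$. The density ratio is at most $2$ because $t\le1/6$. By the law of large numbers, $\pi\{s:h_s=h_1\}\to0$ in probability, and $R_{\hat P}(h_0)<R_{\hat P}(h_1)$ with probability tending to one.

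Without the diversity term, $\hat\rho_s\propto\pi_s\exp(-\lambda R_{\hat P}(h_s))$ for some $\lambda\ge0$, where $\lambda=0$ is bagging. On the latter event, $\hat\rho$ gives $h_1$ no more weight than $\pi$ does. Both ensembles therefore converge to $h_0$ in probability. The loss is bounded and continuous, so the expected regret tends to $2bt=b\sqrt\varepsilon$. □

**Proof of Proposition 5.2.** Let $P$ have input $x_0$ and label distribution $\mathrm{Bernoulli}(h(x_0))$. Obtain $Q$ by moving mass $\varepsilon$ to the input $x_1$, with label distribution $\mathrm{Bernoulli}(h(x_1))$. Define $Q'$ in the same way from $h'$. Both targets satisfy $\mathrm{JS}\le-\frac12\log(1-\varepsilon)\le\varepsilon$.

The classifiers $h$ and $h'$ are Bayes optimal for $Q$ and $Q'$ respectively. So the regrets of any $f$ are at least $\varepsilon(f(x_1)-h(x_1))^2$ and $\varepsilon(f(x_1)-h'(x_1))^2$. Their average is at least the stated bound. □

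**Proof of Proposition 5.3.** Put $\beta=2/C_0$, so that $C_0\,\mathrm{JS}\le D_{KL}(Q\|P)/\beta$. Fix $P$ and $a$. Let $r=\beta\big(\ell(a_P,\cdot)-\ell(a,\cdot)\big)$ and take $Q\propto e^rP$. The hypothesis gives

$$\log Pe^r=Qr-D_{KL}(Q\|P)\le0 .$$

Average the inequality $Pe^r\le1$ over $a\sim\rho$. With $M_\rho(y)=-\beta^{-1}\log\mathbb E_\rho e^{-\beta\ell(a,y)}$, this gives

$$P\,e^{\beta(\ell(a_P,\cdot)-M_\rho)}\le1 .$$

By Jensen's inequality, $P(\ell(a_P,\cdot)-M_\rho)\le0$. Since $P$ was arbitrary,

$$\max_P\min_aP\big(\ell(a,\cdot)-M_\rho\big)\le0 .$$

This expression is continuous, linear in $P$ and convex in $a$, and both sets are compact and convex. The minimax theorem gives a prediction $a_\rho$ with $\ell(a_\rho,y)\le M_\rho(y)$ for every $y$. This is $\beta$-mixability. □
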